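# Networked Information Aggregation for Binary Classification with Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In networked learning, each agent on a path fits a model to some of the features and to its predecessor's output. If the features are independent and centered, least-squares agents reach the global optimum as soon as every feature has been seen. We show that logistic agents who pass logits get no such guarantee. Consider paths of depth $D$ on which any $M$ consecutive agents see all features. We prove that: (i) under the usual moment and coefficient bounds, eight independent symmetric features, one per agent, force excess loss $\Omega(M/D)$, which for fixed $M$ matches the upper bound for arbitrary features; (ii) without the coefficient bound, four bounded independent features force constant excess loss at any prescribed depth; and (iii) for independent fair coins, with no restriction on the labels, dimension or coefficients, the worst-case excess loss is $D^{-\Theta(1/\log\log D)}$ whenever $2\le M\le D^{1/4}$. Classification therefore has a depth bottleneck that it does not inherit from regression.

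## 1 Introduction

Social learning asks whether agents who see one another's conclusions can do as well as someone who sees all the evidence. The question goes back to the averaging model of DeGroot (1974) and the herding model of Banerjee (1992). Kearns, Roth, and Ryu (2026) posed it for machine learning. Their agents sit in a directed acyclic graph, and each runs least squares on its own features and its parents' predictions.

Bateni et al. (2026a) introduced the classification version, in which agents run logistic regression and pass logits. Assuming bounded second moments and a bounded $\ell_1$ norm for the optimal coefficients, they proved excess loss $O(M/\sqrt D)$. They also gave a lower bound of $\Omega(M/D)$ for $D<M^2$, which Pal (2026) sharpened. Bateni et al. (2026b) showed that the optimal rate under these assumptions is $\Theta(M^2/D)$ for $D\ge M^2$.

The hard instances in all three papers have correlated Gaussian features and are already hard for regression. We ask how far the classification guarantees can be improved when the features are independent, so that regression is trivial. Does the rate improve, and can the coefficient bound be dropped?

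### 1.1 Our Contributions

The table gives the worst-case excess loss at depth $D\ge M$.

| Independent features | Coefficient bound | Least squares | Logit passing |
|---|---|---|---|
| Fair coins | No | $0$ | $D^{-\Theta(1/\log\log D)}$ for $2\le M\le D^{1/4}$ |
| Symmetric, bounded | No | $0$ | $\Theta(1)$ for $M\ge4$ |
| Symmetric, unit variance | Yes | $0$ | $\Theta(1/D)$ for fixed $M\ge 8$ |

**Upper Bounds.** On fair coins, logit passing converges at a rate that is uniform over all labels and dimensions (Theorem 3.4). The proof replaces the optimal logit by a nearly optimal one whose norm depends only on the accuracy.

**Lower Bounds and Hard Instances.** This rate is tight up to the constant in the exponent, so no polynomial rate holds. Two parties who alternate on $d$ fair coins can need $d^{\Omega(d)}$ steps to reach excess loss below $2^{-d-2}$, although least squares is exact after two steps (Theorem 4.6). For general independent features there is no uniform rate at all (Theorem 5.1). With the coefficient bound restored, the excess loss can still be $\Omega(M/D)$ (Theorem 5.3). All three lower bounds hold for well-specified logistic labels.

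The last two instances give each agent a single feature, whereas the two parties of Theorem 4.6 share some coins. We leave open whether that theorem holds with one coin per agent, and whether Theorem 5.3 has the optimal dependence on a growing $M$.

### 1.2 From Regression to Classification

For orthogonal features, the least-squares fit on a set of features is the sum of the fits on its members. By induction, each agent outputs the best fit on all features seen so far. The transfer theorem of Bateni et al. (2026b) shows that logit passing is also exact at depth $M$ for independent centered Gaussians with logistic labels.

Our instances use two properties of the logistic loss. First, confidently classified points contribute almost no curvature. The agents effectively condition on the remaining points, and there the features can be nearly dependent. Second, omitting an independent feature biases the other coefficients (Gail et al., 1984), so a later agent may rescale coefficients that were already correct. This rescaling is also the main difficulty in the proofs, because it could amplify a weak signal exponentially fast.

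### 1.3 Related Work

Bateni et al. (2026c, 2026d) study network design, finite samples and communication cost in this framework. The split of the data into a separable part and a hard core comes from the boosting literature (Telgarsky, 2012; Mukherjee et al., 2013). The slow examples there have no finite optimum and concern coordinate descent without rescaling.

The $\log\log$ term has its source in threshold functions with very large weights (Håstad, 1994), and we use the related matrices of Alon and Vu (1997). De et al. (2014) approximate any halfspace on the cube, in zero-one error, with integer weights $\sqrt d\,(1/\varepsilon)^{O(\log^2(1/\varepsilon))}$. They also discuss the known lower bound $(1/\varepsilon)^{\Omega(\log\log(1/\varepsilon))}$. A lower bound on weights does not by itself bound depth, since one agent can multiply the weights by any factor. Our upper bound needs a sharper approximation statement for the logistic loss, which we prove in full. It uses the Fourier method of Halász (1977), dissociated sets as in Tao and Vu (2009), and sign-preserving decompositions as in Rockafellar (1969).

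## 2 Preliminaries

### 2.1 Logistic Loss

The features are $x\in\mathbb R^d$ and the label is $y\in\{0,1\}$. Let $\sigma(z)=1/(1+e^{-z})$ and
$$\ell(z,y)=\log(1+e^z)-yz,\qquad L(z)=\mathbb E\,\ell(z(x),y),\qquad L^*=\inf_\theta L(\theta^Tx).$$
Features are *fair coins* if $x$ is uniform on $\{\pm1\}^d$. The letters $c,C$ denote positive absolute constants that may change between uses. We often use the elementary bound
$$\mathbb E[\ell(z,y)\mid x]\ge\eta|z|\quad\text{whenever }\Pr(y=1\mid x)\in[\eta,1-\eta].\tag{1}$$

The loss of a linear logit depends on the labels only through $\mathbb E[yx]$. If an optimal logit $z^*$ exists, then $\mathbb E[yx]=\mathbb E[\sigma(z^*)x]$. Redrawing the labels with mean $\sigma(z^*)$ therefore changes nothing, so each of our instances can be made well specified.

### 2.2 Sequential Learning Protocol

Agent $A_t$ sees the features in $S_t\subseteq[d]$. Starting from $z_0=0$, it outputs the logit
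$$z_t=v_tz_{t-1}+w_t^Tx_{S_t}$$
that minimizes $L$. We call $v_t$ its *multiplier*, and write $p_t=\sigma(z_t)$ and $\delta_t=L(z_{t-1})-L(z_t)$. As in earlier work, we assume that the agents' minimizers exist. In our hard instances they do, as does $z^*$, by (1). A path is *$M$-covered* if the sets of any $M$ consecutive agents cover $[d]$.

**Lemma 2.1** (Bateni et al., 2026a, Lemmas 3.1, 3.3 and 3.4). *Every linear combination $f$ of the inputs of $A_t$ satisfies $\mathbb E[f(p_t-y)]=0$. Moreover, $\delta_t\ge2\,\mathbb E(p_t-p_{t-1})^2$.*

## 3 Upper Bounds

In this section the features are fair coins, $\|\cdot\|$ is the Euclidean norm, and $k$ is an integer larger than an absolute constant. We first show that a linear form that is often small lies near a simple rational subspace. The determinant of a lattice is its covolume within its span.

**Lemma 3.1** (Concentrated Forms). *If $\Pr(|w^Tx|\le1)\ge2^{-k}$, there is a subspace $V$ spanned by at most $k$ integer vectors such that $\operatorname{dist}(w,V)\le k^{3k}$ and $\det(V\cap\mathbb Z^d)\le k^{3k}$.*

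The proof is in Appendix A. We use this structure to shorten any logit.

**Lemma 3.2** (Short Comparator). *For every $w\in\mathbb R^d$ there is a $u$ with $\|u\|\le k^{9k}$ and $L(u^Tx)\le L(w^Tx)+4\cdot2^{-k}$.*

*Proof.* Moving a logit toward zero without changing its sign raises $\ell$ by at most $\log2$. The increase is at most $e^{-k}$ if the new magnitude is at least $k$.

Let $r$ be the least number with $\Pr(|w^Tx|\le r)\ge2^{-k}$. If $r>k$, replace $w$ by $(k/r)w$, at a cost of at most $e^{-k}+2^{-k}\log2\le2\cdot2^{-k}$. Lemma 3.1 now applies to $w/k$ and gives $w=\bar w+e$ with $\bar w\in V$ and $\|e\|\le k^{3k+1}$. We may assume $\bar w\ne0$. Let $s=\dim V$, and let $P_V$ be the orthogonal projection onto $V$.

Call $x$ *typical* if $\|P_Vx\|\le k^2$ and $|e^Tx|\le k^{3k+3}$. Hoeffding's inequality, applied to $e$ and to an orthonormal basis of $V$, shows that atypical points have probability at most $(2k+2)e^{-k^3/2}$.

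Consider the polyhedral cone of all $g\in V$ such that, at every typical $x$, the value $g^Tx$ is zero or has the sign of $\bar w^Tx$. It contains no line, because a nonzero linear form vanishes on at most half of the cube. Hence $\bar w=\sum_{i\le s}\lambda_ig_i$ with $\lambda_i\ge0$ and each $g_i$ on an extreme ray.

An extreme ray is orthogonal to typical points $x^{(1)},\dots,x^{(s-1)}$ whose projections onto $V$ are linearly independent. Let the columns of $B$ be a basis of the lattice $V\cap\mathbb Z^d$. The identity
$$g^T\xi=\det\big(B^Tx^{(1)},\dots,B^Tx^{(s-1)},B^T\xi\big)\qquad(\xi\in\mathbb R^d)$$
defines a nonzero integer vector $g$ parallel to the ray. Hadamard's inequality gives $\|g\|\le k^{3k}(k^2)^{s-1}$. We may therefore take each $g_i$ integral with $\|g_i\|\le k^{5k}$.

Set $\tau=k+k^{3k+3}$ and $u=e+\sum_i\min(\lambda_i,\tau)g_i$, so that $\|u\|\le k^{9k}$. Suppose $x$ is typical and $u^Tx\ne w^Tx$, with $\bar w^Tx>0$, say. All the $g_i^Tx$ are nonnegative integers, and one with $\lambda_i>\tau$ is positive. Thus $k\le u^Tx\le w^Tx$, and typical points cost at most $e^{-k}$. By Cauchy–Schwarz, atypical points cost at most $(1+\|u\|)\sqrt{2k+2}\,e^{-k^3/4}\le2^{-k}$. ∎

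The next lemma is the stable-block argument of Kearns et al. (2026) and Bateni et al. (2026a), with the Euclidean norm in place of the $\ell_1$ norm.

**Lemma 3.3** (Stable Block). *On an $M$-covered path with $D\ge M$, every $u$ satisfies $L(z_D)\le L(u^Tx)+\|u\|\sqrt{M^3/D}$.*

*Proof.* The total drop in loss is at most $\log2$. So some block of $M$ agents, ending at $A_t$, has $\sum_j\delta_j\le2M/D$. Lemma 2.1 and Cauchy–Schwarz give $\mathbb E(p_t-p_j)^2\le M^2/D$ for each $j$ in the block. Write $u=\sum_ju^{(j)}$, where the $u^{(j)}$ have disjoint supports and $u^{(j)}$ is supported on $S_j$. By convexity and orthogonality,
$$L(z_t)-L(u^Tx)\le\mathbb E[(p_t-y)(z_t-u^Tx)]=\sum_j\mathbb E[(p_j-p_t)\,x^Tu^{(j)}]\le\frac M{\sqrt D}\sum_j\|u^{(j)}\|.$$
The last sum is at most $\sqrt M\|u\|$, and $L(z_D)\le L(z_t)$. ∎

**Theorem 3.4** (Coefficient-Free Convergence). *On fair coins, for every dimension and label distribution, every $M$-covered path with $N=D/M^3\ge C$ satisfies*
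$$L(z_D)-L^*\le N^{-c/\log\log N}.$$

*Proof.* Lemmas 3.2 and 3.3 bound the excess loss by $4\cdot2^{-k}+k^{9k}/\sqrt N$. Take $k=\lfloor\log N/(20\log\log N)\rfloor$, for which $k^{9k}\le N^{9/20}$. ∎

## 4 Lower Bound Analysis

We now match Theorem 3.4. The labels confine the agents' attention to a small set $U$. On $U$ they contain a signal that is linear in the coins but almost orthogonal to the coins of each party.

### 4.1 Problem Construction

**An ill-conditioned matrix.** Alon and Vu (1997) proved that there are invertible $m\times m$ zero-one matrices $Q$ whose inverse has an entry of magnitude $m^{(1/2+o(1))m}$. Let $n=m+1$ be large and even, and set
$$H=\begin{pmatrix}1&\mathbf 1^T\\ \mathbf 1&\mathbf 1\mathbf 1^T-2Q\end{pmatrix}\in\{\pm1\}^{n\times n}.$$
This matrix is invertible, and the lower right block of $H^{-1}$ is $-Q^{-1}/2$. Normalizing the row of $H^{-1}$ with the largest entry gives $h\in\mathbb R^n$ with
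$$\|h\|_\infty=1,\qquad\|H^Th\|_\infty\le n^{-n/2+o(n)}.$$

**Network and Assignment.** There are $d=3n+4$ coins. Both parties see $\beta,\xi,e_1,\dots,e_n$. Party 1 also sees $\alpha_1$ and the coins $b_j,c_j$ for $1\le j\le n/2$. Party 2 also sees $\alpha_2$ and $b_j,c_j$ for $n/2<j\le n$. The parties alternate, starting with party 1. We call $\alpha_1,\alpha_2$ the *anchors*.

**Data Distribution.** Define the integer-valued linear forms
$$R_0=\sum_ie_i+(n-2)\xi,\qquad R_j=\beta+\xi+\sum_iH_{ij}\frac{e_i+\xi}2+b_j+2c_j\quad(1\le j\le n).$$
Let $U$ be the set where they all vanish.

The equation $R_0=0$ says that exactly one index $i$ has $e_i=\xi$. Then $R_j=\beta+\xi+\xi H_{ij}+b_j+2c_j$, which vanishes for exactly one choice of $(b_j,c_j)$. Four signs that sum to $\pm2$ have product $-1$, so this choice has $b_j=-\beta H_{ij}$. Thus $U$ has $16n$ points, freely parametrized by $(\alpha_1,\alpha_2,\beta,\xi,i)$.

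On $U$, let $\phi=\beta h_i$ be the *hidden signal*, and set
$$\Pr(y=1\mid x)=\tfrac12+\tfrac18(\alpha_1+\alpha_2+\phi).\tag{2}$$
Off $U$, let $\chi(x)$ be the sign of the first nonzero $R_j$. There the label equals $(1+\chi)/2$ with probability $1-\eta$, where $\eta>0$ is small. The conditional loss at such a point is
$$\log(1+e^{-\chi z})+\eta\chi z.\tag{3}$$

For functions on $U$, write $\langle f,g\rangle=\mathbb E[fg\mid U]$ and $\|f\|_1=\mathbb E[|f|\mid U]$. The loss conditioned on $U$ is
$$F(z)=\mathbb E[\psi(z)\mid U]-\tfrac18\langle z,\alpha_1+\alpha_2+\phi\rangle,\qquad\psi(z)=\log(2\cosh(z/2)).$$
The function $\psi$ is even, with $\psi'=\sigma-\frac12$ and $0<\psi''\le\frac14$.

### 4.2 Visibility and Growth of the Hidden Signal

**Lemma 4.1** (Value of the Signal). *Let $z^\circ=\frac{\log3}2(\alpha_1+\alpha_2)$. Every $z$ satisfies $F(z)\ge F(z^\circ)-\frac18\langle z,\phi\rangle$, while $F(z^\circ+\phi/2)\le F(z^\circ)-\frac1{32}\langle\phi,\phi\rangle$.*

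*Proof.* Since $\psi'(z^\circ)=(\alpha_1+\alpha_2)/8$, the gradient of $F$ at $z^\circ$ is $-\phi/8$. Also $\langle z^\circ,\phi\rangle=0$. Convexity gives the first claim, and $\psi''\le\frac14$ gives the second. ∎

Let $W_r$ be the span of party $r$'s coins, restricted to $U$. Put $\gamma=n^{-n/5}$.

**Lemma 4.2** (Each Party Misses the Signal). *Every $g\in W_1\cup W_2$ satisfies $|\langle g,\phi\rangle|\le\gamma\|g\|_1$.*

*Proof.* We can write $g=a\alpha_r+\xi f'_i+\beta f_i$, where $f,f'\in\mathbb R^n$ and $f$ is a combination of $s\le n/2+1$ columns of $H$. These columns contain an invertible $s\times s$ integer submatrix. By Cramer's rule and Hadamard's inequality, the coefficients of the combination have magnitude at most $s^{s/2}\|f\|_\infty$. Therefore
$$|\langle g,\phi\rangle|=|h^Tf|/n\le n^{-n/4+o(n)}\|f\|_\infty.$$
Finally, $\|f\|_\infty\le\|g\|_\infty\le16n\|g\|_1$. ∎

We next define a *reduced path* $\zeta_1,\zeta_2,\dots$ of functions on $U$. It will be the limit of the real path as $\eta\to0$.

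Let $U_1=\{R_0=\dots=R_{n/2}=0\}$ and $\rho=2^{-n}$. Given party 1's coins at a point of $U_1$, the event $U$ has probability $\rho$. Let $\bar p$ be the probability that $y=1$ given these coins, computed at $\eta=0$. It depends only on $(\alpha_1,\beta,\xi,i)$, so we view it as a function on $U$. Labels off $U$ ignore the anchors, so
$$\rho/8\le\bar p\le1-\rho/8,\qquad\langle\bar p,\alpha_1\rangle=\rho/8.$$
Let $\zeta_1$ minimize $F_0(z)=\mathbb E[\psi(z)\mid U]-\langle z,\bar p-\frac12\rangle$ over $W_1$. For $t\ge2$, let $\zeta_t$ minimize $F$ over $\mathbb R\zeta_{t-1}+W_r$, where $r$ is the active party. Write
$$\zeta_t=a_t\alpha+a_t'\alpha'+J_t,\qquad s_t=\langle\zeta_t,\phi\rangle.$$
Here $\alpha$ is the active party's anchor, $\alpha'$ is the other anchor, and $J_t$ depends only on $(\beta,\xi,i)$. The multiplier at step $t$ is $a_t'/a_{t-1}$. The next lemma makes products of multipliers nearly telescope.

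**Lemma 4.3** (Anchors Control the Multiplier). *We have $\|\zeta_1\|_1\le6/\rho$ and $a_1\ge\rho/2$. For $t\ge2$,*
$$\|\zeta_t\|_1\le6,\qquad\tfrac12\le a_t\le6,\qquad|a_t'|\le\min\{6,\ a_t(1+C|s_t|)\}.$$

*Proof.* The norm bounds follow from (1), because the zero logit has loss $\log2$. For $t\ge2$ they give $|a_t|,|a_t'|,\|J_t\|_1\le6$.

Since $0<\psi''\le\frac14$, the number $\langle\psi'(\zeta_t),\alpha\rangle$ lies between $0$ and $a_t/4$, and likewise for $\alpha'$ and $a_t'$. Optimality in the direction $\alpha$ makes this number $\rho/8$ for $t=1$ and $1/8$ for $t\ge2$. This proves the lower bounds on $a_t$.

Now fix $t\ge2$ and drop the subscript. Optimality in the direction $\zeta-a\alpha$ gives
$$a'\langle\psi'(\zeta),\alpha'-\alpha\rangle+\langle\psi'(\zeta),J\rangle=s/8.$$
The average of $\psi'(\zeta)$ over the anchors is an odd increasing function of $J$, so the second term is nonnegative. Hence the first term is at most $s/8$.

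If $a'<0$, then $\langle\psi'(\zeta),\alpha'-\alpha\rangle\le-1/8$, so $|a'|\le s$. If $0\le a'\le a$, there is nothing to prove. If $a'>a$, then
$$\langle\psi'(\zeta),\alpha'-\alpha\rangle=\tfrac12\mathbb E\big[\psi'(J+a'-a)-\psi'(J-a'+a)\mid U\big]\ge\tfrac12\psi''(18)(a'-a),$$
because $|J|\le12$ with probability at least $\frac12$. Since $a'>\frac12$, this gives $a'-a\le C|s|$. The claim follows from $a\ge\frac12$. ∎

**Lemma 4.4** (Slow Growth). *For $2\le t\le n^{n/11}$, we have $|s_t|\le6\sqrt\gamma$, and the multiplier $a_t'/a_{t-1}$ is positive.*

*Proof.* Put $u_t=|s_t|/a_t$. Applying Lemma 4.2 to $\zeta_t-(a_t'/a_{t-1})\zeta_{t-1}$ gives
$$|s_t|\le|a_t'|u_{t-1}+\gamma\big(6+6\|\zeta_{t-1}\|_1/a_{t-1}\big).\tag{4}$$
Lemmas 4.2 and 4.3 give $u_1\le12\gamma/\rho^2$, so $u_2=O(\gamma/\rho^2)\le\sqrt\gamma/2$.

For $t\ge3$, the last term of (4) is at most $78\gamma$. If $u_{t-1}\le\sqrt\gamma$, then (4) first gives $|s_t|=O(\sqrt\gamma)$. Dividing (4) by $a_t$ and using Lemma 4.3 then gives
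$$u_t\le(1+O(\sqrt\gamma))u_{t-1}+O(\gamma)\le u_{t-1}+O(\gamma).$$
Since $n^{n/11}\gamma=o(\sqrt\gamma)$, induction yields $u_t\le\sqrt\gamma$ throughout the range.

For positivity, let $F_1=\min_a(\psi(a)-a/8)$, attained at $a^\circ$. For every $v$,
$$F(\zeta_2)\le F(a^\circ\alpha_2+v\zeta_1)\le F_1-\tfrac v8(a_1+s_1)+\tfrac{v^2}8\|\zeta_1\|_\infty^2.$$
Here $a_1+s_1\ge\rho/4$ and $\|\zeta_1\|_\infty\le96n/\rho$. Optimizing $v$ gives $F(\zeta_t)\le F(\zeta_2)\le F_1-2^{-5n}$.

On the other hand, $\psi(\zeta_t)=\psi(\alpha\zeta_t)$ has mean at least $\psi(a_t)$ by Jensen's inequality. If $a_t'\le0$, then $F(\zeta_t)\ge F_1-|s_t|/8\ge F_1-\sqrt\gamma$. For large $n$ this is a contradiction. ∎

### 4.3 Connection to Excess Loss

We now fix $n$ and let $\eta\to0$. A family of logits *saturates* at a point off $U$ if (3) tends to zero there. Equivalently, $\chi z\to\infty$ and $\eta z\to0$. Saturation is preserved by multiplying by a fixed positive number and by adding a fixed function.

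For a large fixed $\kappa$, define
$$\Lambda_1=\sum_{j=0}^{n/2}\kappa^{-j}R_j,\qquad\Lambda_2=\sum_{j>n/2}\kappa^{-j}R_j.$$
Party $r$ can compute $\Lambda_r$. The sign $\chi$ agrees with that of $\Lambda_1$ off $U_1$, of $\Lambda_2$ on $U_1\setminus U$, and of $\Lambda_1+\Lambda_2$ off $U$.

**Lemma 4.5** (Reduction). *For $2\le t\le n^{n/11}$, the logit $z_t$ converges to $\zeta_t$ on $U$ and saturates off $U$.*

*Proof.* The first agent can use a fixed linear form representing $\zeta_1$, plus $\eta^{-1/2}\Lambda_1$. Hence $\limsup L(z_1)\le\Pr(U_1)F_0(\zeta_1)$. By (1), applied conditionally on party 1's coins, $z_1$ stays bounded on $U_1$. Every limit point of its restriction minimizes $F_0$ over $W_1$, and so equals $\zeta_1$ by strict convexity. The loss off $U_1$ must then tend to zero, so $z_1$ saturates there.

For $t\ge2$, write $\zeta_t=v\zeta_{t-1}+g|_U$, where $g$ is a fixed linear form in the active party's coins. Lemma 4.4 gives $v>0$. Consider the feasible logit $vz_{t-1}+g$. When $t=2$, add $\lambda\Lambda_2$, with $\lambda=\min_{x\notin U_1}|z_1(x)|^{1/2}$. This extra term produces saturation on $U_1\setminus U$ and is negligible against $vz_1$ off $U_1$.

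By induction, the resulting logit saturates off $U$ and tends to $\zeta_t$ on $U$. Therefore
$$\limsup L(z_t)\le\Pr(U)F(\zeta_t),$$
and $z_t$ stays bounded on $U$. Its multiplier is a ratio of coefficients of the unseen anchor, with denominator tending to $a_{t-1}>0$. So the multiplier is bounded too. Every limit point of $z_t|_U$ thus lies in $\mathbb R\zeta_{t-1}+W_r$ and minimizes $F$ there. It equals $\zeta_t$, and again the loss off $U$ tends to zero. ∎

**Theorem 4.6** (Tight Rate on Fair Coins). *For every large even $n$ and $d=3n+4$, there are labels on $d$ fair coins and a path alternating between two feature sets that cover $[d]$ such that*
$$L(z_t)-L^*\ge2^{-d-2}\qquad\text{for all }t\le n^{n/11}.$$
*Consequently, for large $D$ and $2\le M\le D^{1/4}$, the supremum of $L(z_D)-L^*$ over all dimensions, labels and $M$-covered paths on fair coins is $D^{-\Theta(1/\log\log D)}$.*

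*Proof.* Since $H$ is invertible, $\phi$ is the restriction of a linear form in the coins $b_j$. Add $\eta^{-1/2}(\Lambda_1+\Lambda_2)$ to a linear form representing $z^\circ+\phi/2$. As $\langle\phi,\phi\rangle\ge1/n$, Lemma 4.1 gives
$$\limsup L^*\le\Pr(U)\big(F(z^\circ)-\tfrac1{32n}\big).$$
For $t=\lfloor n^{n/11}\rfloor$, Lemmas 4.1, 4.4 and 4.5 give
$$\lim L(z_t)\ge\Pr(U)\big(F(z^\circ)-\sqrt\gamma\big).$$
Since $\Pr(U)=16n2^{-d}$, the gap exceeds $2^{-d-2}$ for small $\eta>0$. Earlier agents have at least as much loss.

Given $D$, choose the least even $n$ with $n^{n/11}\ge D$. Then $d=O(\log D/\log\log D)$, and the path is $M$-covered for every $M\ge2$. This proves the lower bound. Theorem 3.4 gives the upper bound, because $D/M^3\ge D^{1/4}$. ∎

## 5 Lower Bounds for General Independent Features

In this section each agent sees one feature, and the features appear in cyclic order.

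### 5.1 Without a Coefficient Bound

Theorem 3.4 fails under an arbitrarily small perturbation of a single coin.

**Theorem 5.1** (No Uniform Rate). *For every $D$, there are four independent symmetric features bounded by $2$, and labels, for which the cyclic path has $L(z_D)-L^*\ge1/65$.*

*Proof.* Take independent fair coins $\alpha_1,\alpha_2,\beta_1,\beta_2,\phi$, and let
$$x=(\alpha_1,\ \alpha_2,\ \beta_1,\ \beta_2+\tau\phi),\qquad U=\{\beta_1+\beta_2=0\}.$$
Use the labels (2) on $U$, and $y=(1+\beta_1)/2$ off $U$. Lemma 4.1 holds with the same proof.

First let $\tau=0$. Every feature is positively correlated with $y$. A fit that may use a feature freely gives it a nonzero coefficient, since otherwise independence would contradict orthogonality. By symmetry in the anchors, $z_2$ is a multiple of $x_1+x_2$, and $z_3$ is the optimal fit on $x_1,x_2,x_3$. So $z_3$ is strictly better than every multiple of one of these features, and by symmetry than every multiple of $x_4$.

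It follows by induction that, for $t\ge3$, the multiplier and both anchor coefficients are nonzero. Indeed, if $z_{t-1}$ contains both anchors, the two inputs of $A_t$ are linearly independent on $U$. Its objective is then strictly convex and coercive by (1), and its minimizer cannot be a multiple of one feature.

These minimizers are therefore continuous in $\tau$ at $0$. For fixed $D$, the logit $z_D$ converges as $\tau\to0$ to a logit that does not involve $\phi$. Lemma 4.1 gives $\lim L(z_D)\ge\frac12F(z^\circ)$.

For $\tau>0$, the logit $z^\circ+(x_3+x_4)/(2\tau)$ equals $z^\circ+\phi/2$ on $U$, and its loss off $U$ tends to zero. Thus $\limsup L^*\le\frac12F(z^\circ)-\frac1{64}$. Take $\tau>0$ small. ∎

### 5.2 With a Coefficient Bound

We return to the assumptions of Bateni et al. (2026a). In the next instance the optimal coefficients are bounded, but the first pass overshoots them and later passes repair the error slowly.

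**Data Distribution.** Let $T$ be large, $\eta=e^{-T}$ and $q=T^{-2}$. Take independent variables $\beta_1,\dots,\beta_8$. Each of the first six equals $1$ or $-1$ with probability $q/2$ each, and equals $0$ otherwise. The last two are fair coins. The features $T\beta_1,\dots,T\beta_6,\beta_7,\beta_8$ are symmetric with unit variance.

For $k=1,2,3$, let $R_k=\beta_{2k-1}+\beta_{2k}$ and $U_k=\{R_1=\dots=R_k=0\}$. Let $U_0$ be the whole space and $U=U_3$. Off $U$, the label follows the sign $\chi$ of the first nonzero $R_k$ with noise $\eta$, as in (3). On $U$, its mean is $\sigma(\beta_7+\beta_8)$.

Write $z_t=\sum_j\theta_{t,j}\beta_j$. For a linear logit $z$, let $m(z)$ be the largest magnitude of its coefficients on $\beta_1,\dots,\beta_6$. The notation $\tilde O$ hides fixed powers of $T$. Define $a$ and $b$ by
$$\sigma(a)=\tfrac12(\sigma(2)+\sigma(0)),\qquad\sigma(b)=(1-q/2)(1-\eta)+q/4.$$
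Then $\frac12<a<1$ and $b=\Theta(\log T)$.

**Lemma 5.2** (First-Pass Overshoot). *We have $T^2\le m(z_7)\le\tilde O(1)$ and $\theta_{7,7}=a+o(1)$. On $U$, $z_7=\theta_{7,7}\beta_7+\tilde O(\eta)$. Off $U$, $\chi z_7\ge T-O(\log T)$.*

*Proof.* For $t\le7$, let $k=\lfloor t/2\rfloor$. On $U_k$, the probability that $y=1$ given $\beta_1,\dots,\beta_t$ is $\sigma(\omega_t)$. Here $\omega_t=0$ for even $t$, $\omega_t=b\beta_t$ for $t=1,3,5$, and $\omega_7=a\beta_7$. Off $U_k$, this probability is $\eta$ or $1-\eta$.

For a logit $z$ in these variables, $L(z)$ minus the conditional entropy of $y$ given them is an average of Bernoulli KL divergences. Every atom has probability at least $T^{-C}$. By Pinsker's inequality, $\psi''\le\frac14$, (1) and (3), this gap is $\tilde O(\eta)$ if and only if
$$z=\omega_t+\tilde O(\sqrt\eta)\ \text{ on }U_k,\qquad T-O(\log T)\le\chi z\le\tilde O(1)\ \text{ off }U_k.\tag{5}$$
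Thus $z_t$ satisfies (5) whenever some feasible logit does. Inductively, $z_{t-1}+\omega_t$ works for odd $t$. For even $t$, the logit $(T/b)z_{t-1}+T\beta_t$ works. It equals $TR_k+\tilde O(\sqrt\eta)$ on $U_{k-1}$, and its product with $\chi$ is at least $T$ elsewhere.

Evaluate (5) at points where at most one of the sparse variables is nonzero. This gives $m(z_7)=\tilde O(1)$ and $\theta_{7,7}=a+o(1)$, together with
$$\theta_{3,1},\ \theta_{5,3},\ \theta_{7,5}\ge T/2,\qquad\theta_{3,3},\ \theta_{5,5}=b+o(1).$$
During the first pass, each agent multiplies all earlier coefficients by one common factor. Hence
$$\theta_{7,1}=\theta_{7,5}\cdot\frac{\theta_{5,3}}{\theta_{5,5}}\cdot\frac{\theta_{3,1}}{\theta_{3,3}}\ge\frac{cT^3}{\log^2T}\ge T^2.$$
These factors are $\tilde O(1)$, because (5) keeps $\theta_{t,1}$ between $1$ and $\tilde O(1)$.

It remains to improve the error on $U$. At time $t=2k$, on $U_k$,
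$$z_t=\sum_{j\le k}(\theta_{t,2j}-\theta_{t,2j-1})\beta_{2j}=o(1),$$
and the $\beta_{2j}$ are conditionally independent and symmetric. Consider the equation $\mathbb E[\beta_t(p_t-y)]=0$. The set $U_k$ contributes at least $cq^2|\theta_{t,t}-\theta_{t,t-1}|$ in magnitude, and its complement contributes $\tilde O(\eta)$ by (5). So the two coefficients of pair $k$ differ by $\tilde O(\eta)$. The later multipliers preserve this bound through time 7. ∎

**Theorem 5.3** (Lower Bound with Bounded Coefficients). *For all $D\ge M\ge8$, there are eight independent symmetric features of unit variance, labels whose optimal coefficients have $\ell_1$ norm at most $C$, and an $M$-covered path with one feature per agent, such that*
$$L(z_D)-L^*\ge cM/D.$$
*For fixed $M$, this matches the bound $O(M^2/D)$ that Bateni et al. (2026b) proved for arbitrary features under the same moment and coefficient bounds.*

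*Proof.* First take the cyclic path, with $M=8$. Define
$$G(z)=L(z)-\mathbb E[\mathbf 1_U\,\ell(\beta_7+\beta_8,y)].$$
This is the expected KL divergence on $U$ plus the whole loss off $U$. Apply (1) on the event that only one specified variable among $\beta_1,\dots,\beta_6$ is nonzero. This gives
$$G(z)\ge\tfrac12\eta q\,m(z).\tag{6}$$

*The optimum.* The logit $T(9R_1+3R_2+R_3)+\beta_7+\beta_8$ has $G=O(\eta qT)$. Hence $G(z^*)=O(\eta qT)$, and $m(z^*)=O(T)$ by (6). The KL term forces the last two coefficients of $z^*$ to be $1+o(1)$. In terms of the features, the optimal coefficients therefore have bounded $\ell_1$ norm.

*The end of the first pass.* Put $K=m(z_7)$ and $\varepsilon=\eta qK$. By Lemma 5.2, the feasible logit $z'=z_7/\theta_{7,7}+\beta_8$ equals $\beta_7+\beta_8+\tilde O(\eta)$ on $U$. Since $a<1$, it satisfies $T\le\chi z'\le CK$ off $U$. Thus
$$G(z_t)\le G(z')\le C\varepsilon=\tilde O(\eta)\qquad(t\ge8).$$
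It follows that $z_t=\beta_7+\beta_8+o(1)$ on $U$, uniformly in $t\ge8$. In particular $v_8=1/a+o(1)$, so $K\le m(z_8)\le2K$.

*Later passes.* For $t\ge9$, let $\Delta_j=\theta_{t,j}-\theta_{t-1,j}$. The logits are bounded on $U$, so Lemma 2.1 gives
$$\delta_t\ge c\,\mathbb E[\mathbf 1_U(z_t-z_{t-1})^2]\ge c\Big(\Delta_7^2+\Delta_8^2+q^2\sum_{k\le3}(\Delta_{2k}-\Delta_{2k-1})^2\Big).$$
Every coordinate that the agent does not see has $\Delta_j=(v_t-1)\theta_{t-1,j}$. The agent misses one of the last two coordinates, so $|v_t-1|\le C\sqrt{\delta_t}$. It also misses a member of each pair, so
$$|m(z_t)-m(z_{t-1})|\le C\big(m(z_{t-1})+T^2\big)\sqrt{\delta_t}.$$
Because $K\ge T^2$, the right side is at most $CK\sqrt{\delta_t}$ as long as $m(z_{t-1})\le3K$. Moreover,
$$\sum_{t=9}^D\sqrt{\delta_t}\le\sqrt{D\,G(z_8)}\le C\sqrt{D\varepsilon}.$$
If $D\varepsilon\le c_0$ for a small absolute constant $c_0$, induction keeps $m(z_t)$ in $[K/2,3K]$ through time $D$. Then (6) gives $G(z_D)\ge\varepsilon/4$. Since $G(z^*)=O(\varepsilon/T)$, the excess loss is at least $\varepsilon/5$.

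*The choice of $T$.* The first seven agents have linearly independent inputs (apart from $z_0=0$) and strictly convex, coercive objectives. So $\varepsilon$ is continuous in $T$, and it tends to zero. For every large $D$ we can choose $T$ with $\varepsilon=c_0/D$. Monotonicity of the loss covers the remaining $D$.

For general $M$, repeat each agent $\lfloor M/8\rfloor$ times. Repetitions leave the logit unchanged, so depth $D$ contains only $O(D/M)$ steps of the cyclic path. ∎

## Impact Statement

This work is theoretical. Its results caution against treating independence of features as a guarantee that a short chain of classifiers will match centralized training.

## References

- Alon, N. and Vu, V. H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A* 79.
- Banerjee, A. V. (1992). A simple model of herd behavior. *Quarterly J. Economics* 107.
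- Bateni, M., Hadizadeh, Z., Hajiaghayi, M., JafariRaviz, M., and Taherijam, S. (2026a). Networked information aggregation for binary classification. arXiv:2605.01082.
- Bateni et al. (2026b). Optimal rates for agentic networked information aggregation. arXiv:2609.05318.
- Bateni et al. (2026c). Optimal networks for agentic information aggregation. arXiv:2609.35537.
- Bateni et al. (2026d). Finite-sample and communication-efficient networked information aggregation. arXiv:2611.11032.
- De, A., Diakonikolas, I., Feldman, V., and Servedio, R. A. (2014). Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *J. ACM* 61.
- DeGroot, M. H. (1974). Reaching a consensus. *J. Amer. Statist. Assoc.* 69.
- Gail, M. H., Wieand, S., and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika* 71.
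- Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8.
- Håstad, J. (1994). On the size of weights for threshold gates. *SIAM J. Discrete Math.* 7.
- Kearns, M., Roth, A., and Ryu, E. (2026). Networked information aggregation via machine learning. *SODA*. arXiv:2507.09683.
- Mukherjee, I., Rudin, C., and Schapire, R. E. (2013). The rate of convergence of AdaBoost. *JMLR* 14.
- Pal, A. (2026). Optimal lower bounds for networked information aggregation. arXiv:2608.15472.
- Rockafellar, R. T. (1969). The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and Its Applications*.
- Tao, T. and Vu, V. H. (2009). Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Ann. of Math.* 169.
- Telgarsky, M. (2012). A primal-dual convergence analysis of boosting. *JMLR* 13.

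## A Omitted Proofs

*Proof of Lemma 3.1.* If $\|w\|\le k^{3k}$, take $V=\{0\}$, whose determinant is $1$ by convention. Assume otherwise.

*Few generators.* Choose an inclusion-maximal $I\subseteq[d]$ such that every nontrivial $\{0,\pm1\}$-combination of $(w_i)_{i\in I}$ has magnitude greater than $1$. Once the other coordinates are fixed, at most one sign pattern on $I$ has $|w^Tx|\le1$. Hence $|I|\le k$. By maximality, there is a matrix $Q\in\{0,\pm1\}^{d\times I}$ with $\|w-Qw_I\|_\infty\le1$.

*Many multiples near integer vectors.* Let $\tau$ be the difference of two independent uniform variables on $[0,1/8]$. Its density is at most $8$. The function $\mathbb E\cos(\pi\tau z)$ is nonnegative everywhere and is at least $\frac12$ for $|z|\le1$. Since $|\cos\pi s|\le\exp(-4\operatorname{dist}(s,\mathbb Z)^2)$,
$$2^{-k-1}\le\mathbb E\cos(\pi\tau w^Tx)=\mathbb E\prod_j\cos(\pi\tau w_j)\le\mathbb E\exp\big(-4\operatorname{dist}(\tau w,\mathbb Z^d)^2\big).$$
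Let $\Gamma=\{t\in[0,1/8]:\operatorname{dist}(tw,\mathbb Z^d)\le\sqrt k\}$, with Lebesgue measure $|\Gamma|$. The right side is at most $16|\Gamma|+e^{-4k}$, so $|\Gamma|\ge2^{-k-6}$.

Partition $[0,1)^I$ into cubes of side $1/(4k)$. On a subset of $\Gamma$ of measure at least $\mu=2^{-k-6}(4k)^{-k}$, the fractional part of $tw_I$ stays in one cube. Subtracting one member of this subset from all its members gives a set $\Gamma'\subseteq[-1/8,1/8]$ of the same measure.

Every $t\in\Gamma'$ has $\operatorname{dist}(tw,\mathbb Z^d)\le2\sqrt k$. It also has $\|tw_I-m\|_\infty\le1/(4k)$ for some $m\in\mathbb Z^I$. Then
$$\|tw-Qm\|_\infty\le\tfrac18+\tfrac14<\tfrac12,$$
so $Qm$ is the integer vector $N(t)$ nearest to $tw$.

*The subspace.* Let $V$ be the span of $\{N(t):t\in\Gamma'\}$. It lies in the column space of $Q$, so $s=\dim V\le k$. Some $t\in\Gamma'$ has $|t|\ge\mu/3$, which gives
$$\operatorname{dist}(w,V)\le6\sqrt k/\mu\le k^{3k}.$$
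In particular $s\ge1$.

Each value of $N(t)$ arises from a set of $t$ of diameter at most $4\sqrt k/\|w\|$. There are therefore at least $\mu\|w\|/(4\sqrt k)$ distinct values. They all lie in the convex body
$$K=\{tP_Vw+e:\ |t|\le1,\ e\in V,\ \|e\|\le2\sqrt k\},$$
whose volume in $V$ is at most $3\|w\|(4\sqrt k)^{s-1}$.

Choose $s$ linearly independent values. The parallelepiped they span lies in $sK$ and contains a measurable fundamental domain of $V\cap\mathbb Z^d$. The translates of this domain by the distinct values $N(t)$ are disjoint and lie in $(s+1)K$. Comparing volumes gives, for large $k$,
$$\det(V\cap\mathbb Z^d)\le3(k+1)^k(4\sqrt k)^k/\mu\le k^{3k}.\qquad∎$$
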